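# Result-Sensitive Noisy Binary Search from One Ratio Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that the predecessor of a query in a sorted list can be found with probability at least $1-Q$ using $O(\log\frac kQ)$ noisy comparisons in expectation, where $k\ge1$ is the index of the predecessor. Each comparison is assumed to be correct independently with a known, fixed probability $p>1/2$. The bound is the main theorem of Epa, Gan and Wirth (ISAAC 2019), and it also appears in work of Dereniowski, Tiegel, Uznański and Wolleb-Graf (SOSA 2019).

Our algorithm is a single loop that compares the query with the two boundaries of a weighted median. One inequality about the ratio of two weights bounds both its cost and its error. The proof uses no other search algorithm, no majority votes and no Chernoff bound. On a list of $n$ elements, every run ends within $O(\log\frac nQ)$ comparisons.

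**2012 ACM Subject Classification** Theory of computation → Sorting and searching

**Keywords and phrases** Noisy comparisons, predecessor queries, multiplicative weights, supermartingales

## 1 Introduction

A *predecessor query* on a sorted list $L[1]<\dots<L[n]$ supplies an element $q$ and asks for the largest index $k$ with $L[k]\le q$. As in [8], we assume that such an index exists. Our algorithm never inspects $L[1]$, so the assumption can be removed by placing a dummy element $-\infty$ at the front of the list.

We work in the *Noisy Comparison Model* of Feige, Raghavan, Peleg and Upfal [9]. An algorithm may ask whether $L[i]\le q$, or equivalently whether $i\le k$. The answer is correct with probability $p>1/2$, independently of all other answers, even if the question has been asked before. The algorithm knows $p$ and an error tolerance $Q\in(0,1/2]$. On every query, it must return $k$ with probability at least $1-Q$. Its *cost* is the number of comparisons it makes.

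### 1.1 Applications

A search is *result-sensitive* if its cost is governed by $k$ rather than by $n$. This matters when comparisons are expensive and answers tend to lie near the front of a long list. Epa, Gan and Wirth [8] apply such a search to range counting, stabbing counting and shortlisting. In the last of these, the question "is $i\le k$?" is answered by comparing elements of two different lists. Our analysis uses only that this question receives independent noisy answers, so it applies to such oracles too.

### 1.2 Previous Proofs

For fixed $p$, Feige et al. [9] showed that the worst-case cost of the problem is $\Theta(\log\frac nQ)$. Epa et al. [8, Theorem 2] obtained expected cost $O(\log\frac kQ)$ in two phases. The first locates $k$ between consecutive powers of two by a random walk on a tree, with the algorithm of [9] as a fallback. The second calls that algorithm on the interval found. The analysis involves amplified comparisons, a Chernoff–Hoeffding bound and a grouping of rounds into batches.

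Dereniowski, Tiegel, Uznański and Wolleb-Graf [6, Theorem C.3] proved the same bound for unbounded lists. They first develop multiplicative-weights strategies against adversarial lies, in which candidates of large weight need separate treatment. They then add a further algorithm for random noise.

One can also apply the standard guess-and-double device, running the algorithm of [9] on rapidly growing prefixes with shrinking tolerances. That reduction is short, but it presupposes a complete solution of the bounded problem.

### 1.3 The Question

Is there a direct proof that needs neither a bounded search nor an adversarial model?

A natural attempt gives each index $j$ an initial weight of about $j^{-2}$, searches at the weighted median, and stops when one index dominates. The odds against the true index are a known measure of progress for such searches [4, 12]. The difficulty lies in deciding when to stop. These odds start at about $k^2$, so applying a maximal inequality to them gives an error bound with a factor $k^2$. The algorithm cannot compensate for this factor, because it does not know $k$.

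### 1.4 Our Contributions

We remove this difficulty by measuring each wrong index against its *neighbour in the direction of $k$*. The ratio of their initial weights is bounded independently of $k$. Moreover, this ratio obeys the same inequality that drives the progress of the search. The result is a proof, of about one page, of the following theorem.

▶ **Theorem 1.** *Let $p\in(1/2,1]$ and $Q\in(0,1/2]$ be given, and put $\varepsilon=2p-1$. There is a deterministic algorithm that, on every query whose predecessor has index $k\ge1$:*

1. *with probability at least $1-Q$, returns $k$ after $O(\varepsilon^{-2}\log\frac kQ)$ noisy comparisons;*
2. *makes $O(\varepsilon^{-2}\log\frac kQ)$ noisy comparisons in expectation;*
3. *never makes more than $O(\varepsilon^{-2}\log\frac nQ)$ noisy comparisons.*

*The hidden constants are absolute. Parts 1 and 2 also hold for an infinite list.*

Parts 1 and 2 give Theorem 2 of [8] and Theorem C.3 of [6]. Parts 1 and 3 give the upper bound of [9].

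Two other bounds in [8] need a word of explanation. The worst-case bound $O(\log\frac{\log n}{Q})$ is proved there for the first phase only. The bound in Theorem 1 of [8], which is $O(\log\frac kQ)$ plus a slowly growing term, applies to runs in which the subroutines succeed. In that form it follows from part 1. Neither bound can hold for a whole search on every run when $p<1$ and $Q$ are fixed. Every finite sequence of answers is then possible on every query, so the maximum cost is independent of $k$ and is $\Omega(\log n)$.

## 2 Related Work

Bentley and Yao [2] studied unbounded search without errors. Pelc [13] considered it with random errors, and Aslam and Dhagat [1] with linearly bounded errors. Bille et al. [3, Lemma 3] used a tree walk to approximate $k$ within a factor of two, for constant tolerance. Gan, Wirth and Zhang [10] obtained nearly optimal bounds for unbounded noisy search, and Dereniowski, Łukasiewicz and Uznański [5] obtained sharp leading terms for bounded lists. We make no attempt to match those constants.

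Our method is closest to that of Burnashev and Zigangirov [4] and its generalisation by Nowak [12]; see also Karp and Kleinberg [11]. From [4, 12] we take three ideas: searching beside the weighted median, updating more cautiously than Bayes' rule, and showing that the odds against the target shrink geometrically in expectation. Lemma 3 is a version of their argument. They choose at random between two questions near the median, whereas we ask both. This resembles a vertex query on a path in the model of Emamjomeh-Zadeh, Kempe and Singhal [7].

Initial weights of order $j^{-2}$ come from [6]. Confirming a candidate against its two boundaries goes back to [9], and demanding more evidence for larger indices appears in [3]. Bounding an error probability by a maximal inequality for a ratio is classical in sequential testing [14, 15].

Our contribution is the stopping rule, together with the observation that Lemma 2, applied to adjacent indices, proves it correct for every $k$. We have not found this argument in earlier work.

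## 3 A One-Phase Result-Sensitive Algorithm

### 3.1 The Weighted-Median Algorithm

For $j\ge1$, let

$$\mu_j=\frac1{(j+1)(j+2)}=\frac1{j+1}-\frac1{j+2}.$$

These numbers are decreasing and sum to $1/2$. The algorithm keeps a positive weight $w_j$ for each index $j$ of the list. The *odds against $j$* are

$$\Phi_j=\sum_{a\ne j}\frac{w_a}{w_j}.$$

The *median* is the least $m$ such that the indices $j\le m$ carry at least half of the total weight. By minimality, the indices $j\ge m$ also carry at least half.

**Algorithm 3.1** Weighted-Median Search.

```
w_j ← μ_j for every index j
while Φ_j > Q·μ_{j+1} for every index j do           ▷ one round
    m ← the median
    for each i ∈ {m, m+1} with 2 ≤ i ≤ n do
        ask whether L[i] ≤ q
        if the answer is yes, multiply w_j by 2p for all j ≥ i
        otherwise, multiply w_j by 2p for all j < i
return the index j with Φ_j ≤ Q·μ_{j+1}
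```

Thus each answer rewards the indices that agree with it. An index that passes the stopping test carries more than half of the weight. It is therefore unique, and only the median needs to be tested. The total weight is finite at all times, so the algorithm and the analysis below also apply when $n=\infty$.

#### Analysis

Fix the query, and hence $k$. For the analysis, let the rounds continue forever, and let $T$ be the number of rounds completed when the stopping test first succeeds. The word *between* always includes the endpoints.

▶ **Lemma 2** (Ratio inequality). *Let $a\ne b$ be indices such that $b$ lies between $a$ and $k$. Condition on the history before a round, and let $m$ be that round's median. The round multiplies $w_a/w_b$ by a factor whose expectation is at most $1$. If $m$ lies between $a$ and $b$, the expectation is at most $1-\varepsilon^2/2$.*

**Proof.** Say that $i$ *separates* $a$ and $b$ if $\min(a,b)<i\le\max(a,b)$. If it does not, a comparison with $L[i]$ leaves the ratio unchanged. If it does, then $k$ is on the same side of $i$ as $b$. So a correct answer multiplies $w_b$ by $2p$, and a wrong answer multiplies $w_a$ by $2p$. The expected factor is

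$$p\cdot\frac1{2p}+(1-p)\cdot2p=1-\frac{\varepsilon^2}2 .$$

The answers in a round are independent, so their expected factors multiply. Finally, if $m$ lies between $a$ and $b$, then at least one of $m$ and $m+1$ separates them. ◀

Taking $b=k$ bounds the number of rounds. Write $\gamma=1-\varepsilon^2/4$.

▶ **Lemma 3.** *For every integer $t\ge0$, we have $\Pr[T>t]\le\dfrac{(k+2)^4}{2Q}\,\gamma^t$.*

**Proof.** Consider a round with median $m$, and let $J$ be the set of indices $a\ne k$ for which $m$ lies between $a$ and $k$. Then $J=\{a:a\le m\}$ if $m<k$, $J=\{a:a\ge m\}$ if $m>k$, and $J=\{a:a\ne k\}$ if $m=k$. In every case, $J$ carries at least half of the weight outside $k$.

Apply Lemma 2, with $b=k$, to each term of $\Phi_k$. The conditional expectation of $\Phi_k$ after the round is at most

$$\Phi_k-\frac{\varepsilon^2}2\sum_{a\in J}\frac{w_a}{w_k}\le\gamma\,\Phi_k .$$

Initially $\Phi_k\le1/(2\mu_k)$, so after $t$ rounds its expectation is at most $\gamma^t/(2\mu_k)$. If $T>t$, then $\Phi_k>Q\mu_{k+1}$ at that time. Markov's inequality gives

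$$\Pr[T>t]\le\frac{\gamma^t}{2Q\mu_k\mu_{k+1}}\le\frac{(k+2)^4}{2Q}\,\gamma^t .\qquad◀$$

Taking $b$ adjacent to $a$ bounds the error. We need the following form of Markov's inequality, whose proof we include.

▶ **Fact 1** (Ville's inequality [14]). *Let $X_0,X_1,\dots$ be a nonnegative supermartingale with $X_0$ constant. For every $\lambda>0$, the probability that $X_t\ge\lambda$ for some $t$ is at most $X_0/\lambda$.*

**Proof.** Freeze the sequence once it is at least $\lambda$. The frozen sequence is still a nonnegative supermartingale, so its expectation at time $t$ is at most $X_0$. Apply Markov's inequality to it, and let $t\to\infty$. ◀

▶ **Lemma 4.** *Algorithm 3.1 returns a wrong index with probability at most $Q/2$.*

**Proof.** Fix $a\ne k$. Let $b=a+1$ if $a<k$, and let $b=a-1$ if $a>k$. By Lemma 2, the ratio $w_a/w_b$, observed after each round, is a nonnegative supermartingale. It starts at $\mu_a/\mu_b$. If the algorithm returns $a$, then at that moment

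$$\frac{w_b}{w_a}\le\Phi_a\le Q\mu_{a+1}\le Q\mu_b ,$$

so $w_a/w_b$ has reached $1/(Q\mu_b)$. By Fact 1, this has probability at most $(\mu_a/\mu_b)\cdot Q\mu_b=Q\mu_a$. Summing over $a$ gives at most $Q/2$. ◀

### 3.2 Guaranteed Termination

For $x\ge1$, define

$$\tau(x)=\left\lceil\frac4{\varepsilon^2}\ln\frac{(x+2)^4}{Q^2}\right\rceil=O\!\left(\varepsilon^{-2}\log\frac xQ\right).$$

The final algorithm runs Algorithm 3.1 for at most $\tau(n)$ rounds. If the stopping test still fails after them, it returns $1$. For an infinite list, no limit is imposed.

**Proof of Theorem 1.** A round makes at most two comparisons, which gives part 3. Since $\gamma\le e^{-\varepsilon^2/4}$, Lemma 3 yields

$$\Pr[T>\tau(k)+s]\le\frac Q2\,\gamma^s\qquad\text{for every integer }s\ge0. \tag{1}$$

By (1) with $s=0$ and Lemma 4, Algorithm 3.1 returns $k$ within $\tau(k)$ rounds with probability at least $1-Q$. The limit does not affect these runs, because $\tau(k)\le\tau(n)$. This proves part 1.

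Summing (1) over $s$ gives

$$\mathbb E[T]\le\tau(k)+\frac{Q}{2(1-\gamma)}\le\tau(k)+\varepsilon^{-2}.$$

The final algorithm makes at most $2T$ comparisons, which proves part 2. ◀

## 4 Conclusion

The $O(\log\frac kQ)$ bound for noisy predecessor search follows from one inequality about the ratio of two weights. Measuring every wrong index against the target shows that the search stops soon. Measuring a wrong index against its neighbour shows that the search rarely stops there. The worst-case bound of Feige et al. comes out of the same argument, instead of being needed as an ingredient.
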